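\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\np}{\ensuremath{\mathcal{NP}}}

\title{Fractional 0--1 programming and approximability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to absolute constants, how well multiple-ratio fractional 0--1 programs can be approximated when their ratios come from any prescribed family. The answer is $\Theta(1/\chi)$, where $\chi$ is an explicit index that measures cannibalization within a single ratio. Monotone ratios are those with $\chi=1$, and submodular ratios have $\chi\le2$. One algorithm attains the bound for every family, under a cardinality, capacity or matroid constraint: it maximizes a submodular surrogate and then deletes elements at random. Improving on it by more than an absolute constant is \np-hard for every family, even without constraints. We prove a parallel classification for assortment optimization under mixtures of any class of regular choice models. For the mixed multinomial logit model, the best possible factor is governed by the expected number of products that a customer prefers to buying nothing.
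\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The subject of this paper is the multiple-ratio \emph{fractional} 0--1 program
\begin{equation}\label{eq:intro}
\max_{x\in\F}\;f(x):=\sum_{k\in M}\frac{\sum_{i\in N}a_{ki}x_i}{b_{k0}+\sum_{i\in N}b_{ki}x_i},
\end{equation}
with $M=\{1,\dots,m\}$, $N=\{1,\dots,n\}$ and $\F\subseteq\{0,1\}^n$. We identify 0--1 vectors with subsets of $N$. Two assumptions are in force.

\smallskip
\textbf{A1:} The coefficients are nonnegative rationals, $b_{k0}>0$, and $a_{ki}=0$ whenever $b_{ki}=0$.

\textbf{A2:} $\F$ is downward closed.
\smallskip

Assumption \textbf{A1} allows a variable to be absent from a ratio. Problem \eqref{eq:intro} includes assortment optimization under the mixed multinomial logit (MMNL) model and competitive facility location; see \cite{BGP} for a survey of these and other applications.

For fixed $m$ there are approximation schemes \cite{MS,DGZ}. For general $m$, no polynomial-time algorithm achieves the factor $1/m^{1-\delta}$, under standard complexity assumptions \cite{DGZ}. A guarantee that is independent of $m$ therefore needs a restriction on the instance.

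Han, G\'omez and Prokopyev \cite{HGP} proposed to impose the restriction on each ratio separately. They characterized the submodular ratios and proved that monotone ratios are submodular. As a result, the greedy algorithm achieves $1-1/e$ under a cardinality constraint when the spread of revenues is small relative to the no-purchase odds. Other sufficient conditions are known for assortment problems. Pham and Mai \cite{PM} give the factor $(1-1/e)r_{\min}/r_{\max}$, and Gallego and Berbeglia \cite{GB} give bounds in terms of the no-purchase probability. For unconstrained problems whose revenues are common to all customers, Berbeglia and Joret \cite{BJ} obtain $1/(1+\ln(r_{\max}/r_{\min}))$, and preference lists of length $\ell$ admit the factor $\Omega(1/\ell)$ \cite{AFLS,FPT}. These results leave open which conditions on a single ratio make \eqref{eq:intro} approximable, how good a factor they allow, and whether submodular methods can attain it.

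\textbf{Contributions and outline.} We answer these three questions up to absolute constants. Section~\ref{sec:prelim} collects notation and the published results that we use.

In Section~\ref{sec:main}, we define the \emph{cannibalization index} $\chi$ of a ratio and prove the main result, Theorem~\ref{thm:main}. For every family of ratios, the best polynomial-time factor for \eqref{eq:intro} lies between $1/(18\chi)$ and $37/\chi$ unless $\mathcal P=\np$, where $\chi$ is the supremum of the index over the family. Thus, a constant factor is possible exactly when the index is bounded. This happens exactly when random deletion brings the ratios within a constant factor of monotone submodular functions.

In Section~\ref{sec:app}, we first evaluate the index in terms of the revenue spread and the purchase probability. We then turn to revenues that are common to all customers, and determine the approximability of mixtures of any class of regular choice models within a factor of 18. For preference lists of length $\ell$, this gives the threshold $\Theta(1/\ell)$. The earlier hardness bound $\ell^{-1+\delta}$ of Aouad et al.\ \cite{AFLS} comes from independent set. That route leaves a gap of order $\log^2\ell$ even with the bounded-degree hardness of \cite{BK}.

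Several of our tools have precedents. The surrogate is a fluid bound of the kind used for prophet inequalities. Gallego and Berbeglia \cite{GB} prove a closely related factor-two bound for the logit model, and the function that the surrogate approximates is studied in \cite{ET,Udwani}. Random assortments are used in \cite{AFLS}. Our reduction follows the long-code framework of \cite{KKMO}, with a replacement argument in the style of \cite{MOO}. Its test distribution applies the insight of Austrin and H\aa stad \cite{AH} that uniform positive correlations do not help an algorithm when variables cannot be negated. Finally, for a \emph{finite} family and no constraints, Raghavendra \cite{Rag} identifies the threshold with a semidefinite integrality gap under the Unique Games Conjecture. That theorem gives no formula for the gap, and the natural families of ratios are infinite and of unbounded arity.

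\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} For a single ratio we write
\[
h(S)=\frac{a(S)}{B_S},\qquad a(S)=\sum_{i\in S}a_i,\qquad b(S)=\sum_{i\in S}b_i,\qquad B_S=b_0+b(S).
\]
If $b_i>0$, we call $r_i=a_i/b_i$ the \emph{revenue} of $i$. The ratios of \eqref{eq:intro} are denoted by $h_k$. For $p\in[0,1]$, the \emph{thinned set} $S_p$ contains each element of $S$ independently with probability $p$. Approximation factors lie in $(0,1]$. We call $\F$ \emph{standard} if it is $2^N$ or is given by one cardinality, capacity (knapsack) or matroid constraint.

\textbf{Families of ratios.} A \emph{minor} of $h$ is obtained by multiplying $h$ by a positive rational and substituting, for each of its variables, either $0$ or one of $x_1,\dots,x_n$. Repetitions are allowed, as is usual for constraint satisfaction problems. A repetition merges variables and adds their coefficients. For an arbitrary nonempty set $\HH$ of ratios, in any numbers of variables, $\FP(\HH)$ is problem \eqref{eq:intro} with every $h_k$ a minor of a member of $\HH$. Minors preserve monotonicity and submodularity over $2^N$. They also preserve upper bounds on the revenue spread, on $b(N)/B_N$ and on the number of variables present.

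\textbf{Submodularity and greedy algorithms.} A function $g$ is \emph{monotone} over $\F$ if $g(T)\le g(S)$ for $T\subseteq S\in\F$. It is \emph{submodular} over $\F$ if $g(T\cup\{i,j\})+g(T)\le g(T\cup\{i\})+g(T\cup\{j\})$ for all distinct $i,j\notin T$ with $T\cup\{i,j\}\in\F$. By \cite[Theorem~1]{HGP}, a ratio with all $b_i>0$ is submodular over $\F$ if and only if, for all such $T,i,j$,
\begin{equation}\label{eq:HGP}
h(T\cup\{i\})+h(T\cup\{j\})\le r_i+r_j .
\end{equation}
A nonnegative monotone submodular function on $2^N$ can be maximized over a standard $\F$ within the factor $1-1/e-\varepsilon$ in deterministic polynomial time, for each fixed $\varepsilon>0$. This is done by the greedy algorithm for a cardinality constraint \cite{NWF}, by its variant in \cite{Svi} for a capacity constraint, and by the algorithm of \cite{BF} for a matroid.

\textbf{Unique games.} A \emph{unique game} is a bipartite multigraph $(U,V,E)$, regular on the side $U$, with a permutation $\pi_e$ of $[R]=\{1,\dots,R\}$ on each edge. A labeling $\lambda:U\cup V\to[R]$ satisfies $e=(u,v)$ if $\lambda(u)=\pi_e(\lambda(v))$. Bhangale and Khot \cite{BK} proved, unconditionally, that for every $\delta>0$ there is an $R$ for which it is \np-hard to distinguish the following cases:
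\begin{itemize}
\item[(Y)] some labeling satisfies all the edges at each of at least $(1/2-\delta)|U|$ vertices of $U$;
\item[(N)] every labeling satisfies at most $\delta|E|$ edges.
\end{itemize}
Necessarily $R\ge1/\delta$, because a random labeling satisfies $|E|/R$ edges on average.

\textbf{An estimate for thinned denominators.} The lower bound below is used for the algorithms and the upper bound for the hardness results. We take $0^0=1$.

\begin{lemma}\label{lem:den}
Let $B>0$, let $b_i\ge0$ for $i$ in a finite set $L$, and let $Q=\sum_{i\in L}b_i/(B+b_i)$. Then
\[
(1-p)^Q\le\E\,\frac{B}{B+b(L_p)}\le\frac1{1+pQ}\qquad\text{for all }p\in[0,1].
\]
\end{lemma}
\begin{proof}
Let $\psi$ be the expectation and $q_i=b_i/(B+b_i)$. For $x,y\ge0$ we have $\frac B{B+x}\cdot\frac B{B+y}\le\frac B{B+x+y}$. Hence $\psi\ge\E\prod_{i\in L_p}(1-q_i)=\prod_{i\in L}(1-pq_i)\ge(1-p)^Q$. The same inequality gives
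\[
pq_i\psi\le p\,\E\Big[\frac{b_i}{B+b_i}\cdot\frac{B}{B+b(L_p\setminus\{i\})}\Big]
\le p\,\E\,\frac{b_i}{B+b_i+b(L_p\setminus\{i\})}
=\E\,\frac{b_i\mathbf 1[i\in L_p]}{B+b(L_p)} .
\]
Summing over $i$ yields $pQ\psi\le1-\psi$.
\end{proof}

\section{Cannibalization in a single ratio and its implications}\label{sec:main}

\subsection{A necessary and sufficient condition}
Adding $i$ to $T$ lowers a ratio when $r_i<h(T)$. The loss is severe only if $r_i$ is far below $h(T)$ and $i$ takes a sizable share of the denominator. Our index accounts for both effects.

\begin{definition}\label{def:chi}
Let $L_K(T)=\{i\in N\setminus T:\ Ka_i<h(T)\,b_i\}$. The \emph{cannibalization index} $\chi_\F(h)$ is the least positive integer $K$ such that
\begin{equation}\label{eq:chi}
\sum_{i\in S\cap L_K(T)}\frac{b_i}{B_T+b_i}\le K-1\qquad\text{for all }T\subseteq S\in\F .
\end{equation}
We write $\chi(h)$ when $\F=2^N$, and set $\chi(\HH)=\sup_{h\in\HH}\chi(h)$.
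\end{definition}

Once \eqref{eq:chi} holds, it holds for all larger $K$. Since $L_K(\emptyset)=\emptyset$, we have $\chi_\F(h)\le\chi(h)\le n$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\HH$ be any nonempty set of ratios.
\begin{itemize}
\item[(i)] If $\chi(\HH)<\infty$, then $\FP(\HH)$ has a deterministic polynomial-time $\frac1{18\chi(\HH)}$-approximation over standard feasible regions. The algorithm does not depend on $\HH$.
\item[(ii)] It is \np-hard to approximate $\FP(\HH)$ within any constant factor greater than $37/\chi(\HH)$, even for $\F=2^N$. Here $37/\infty=0$.
\end{itemize}
In particular, if $\mathcal P\ne\np$, then $\FP(\HH)$ admits a constant-factor approximation if and only if $\chi(\HH)<\infty$.
\end{theorem}

Part (i) is proved in Section~\ref{sec:alg} and part (ii) in Section~\ref{sec:hard}. We first relate the index to familiar conditions.

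\begin{proposition}\label{prop:basic}
For every ratio $h$ the following hold:
\begin{itemize}
\item[(i)] $\chi_\F(h)=1$ if and only if $h$ is monotone over $\F$;
\item[(ii)] if $h$ is submodular over $\F$, then $\chi_\F(h)\le2$;
\item[(iii)] if $\kappa>0$ and $\max_{S\in\F}h(S)\le\kappa\min_ir_i$, then $\chi_\F(h)\le\lceil\kappa\rceil$;
\item[(iv)] $\chi_\F(h)\le1+\big\lceil\max_{S\in\F}\sum_{i\in S}b_i/(b_0+b_i)\big\rceil$;
\item[(v)] every minor $h'$ of $h$ satisfies $\chi(h')\le2\chi(h)$.
\end{itemize}
\end{proposition}
\begin{proof}
Variables with $b_i=0$ can be ignored. For the others, $h(T\cup\{i\})$ is a convex combination of $h(T)$ and $r_i$ with positive weights. So $i\in L_1(T)$ if and only if adding $i$ to $T$ lowers $h$, which proves (i). Moreover, $i\in L_1(T)$ implies $h(T\cup\{i\})>r_i$. Under \eqref{eq:HGP}, the set $S\cap L_1(T)$ therefore has at most one element, which proves (ii). In (iii) the set $L_{\lceil\kappa\rceil}(T)$ is empty, and (iv) follows from $B_T\ge b_0$.

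For (v), scaling and substituting zeros cannot increase the index, so consider merging. Let $K=\chi(h)$ and let $T$ be a union of merged groups. Let $G$ be a group outside $T$ with $2Ka(G)<h(T)b(G)$, and put $G'=G\cap L_K(T)$. Since $Ka(G)\ge h(T)\,b(G\setminus G')$, we get $b(G)<2b(G')$. The map $x\mapsto x/(B_T+x)$ is increasing and subadditive, so
\[
\frac{b(G)}{B_T+b(G)}\le2\sum_{i\in G'}\frac{b_i}{B_T+b_i}.
\]
The sum over all such groups is at most $2(K-1)\le2K-1$.
\end{proof}

Although \eqref{eq:chi} involves exponentially many sets, $\chi(h)$ is easy to estimate. Call $i$ \emph{light} if $0<b_i<b_0$, and sort the light variables by nonincreasing revenue. A \emph{test set} is a singleton of $N$ or a nonempty prefix of this list. There are at most $2n$ test sets.

\begin{proposition}\label{prop:test}
Let $K$ be the least positive integer for which \eqref{eq:chi} holds with $S=N$ and every test set $T$. Then $K\le\chi(h)\le3K$.
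\end{proposition}
\begin{proof}
The first inequality is clear. Take any $T$ with $\tau=h(T)>0$. We claim that some test set $T'$ has $h(T')\ge\tau/2$, $B_{T'}\le3B_T$, and all its revenues at least $\tau$.

Let $T^+=\{i\in T:b_i>0,\ r_i\ge\tau\}$, so that $h(T^+)\ge\tau$. If some $j\in T^+$ is not light, take $T'=\{j\}$. Otherwise, the prefix $P$ of all light variables with revenue at least $\tau$ contains $T^+$, and $h(P)\ge\tau$. If $b(P)<b_0$, take $T'=P$. If not, take the shortest prefix with $b(T')\ge b_0$; it has $b(T')<2b_0$ and $h(T')\ge\tau/2$. This proves the claim.

Now $L_{3K}(T)\subseteq L_K(T')$ and $b_i/(B_T+b_i)\le3b_i/(B_{T'}+b_i)$. Hence the sum over $L_{3K}(T)$ is at most $3(K-1)\le 3K-1$.
\end{proof}

\subsection{A bounded index implies approximability}\label{sec:alg}
For $t\ge0$ let $S^{>t}=\{i\in S:a_i>tb_i\}$, and define the surrogate
\begin{equation}\label{eq:sur}
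\hat h(S)=\int_0^\infty\min\Big\{1,\frac{b(S^{>t})}{b_0}\Big\}\,dt .
\end{equation}
It can be evaluated exactly by sorting the revenues.

\begin{lemma}\label{lem:sur}
The function $\hat h$ is monotone and submodular on $2^N$, and $h(S)\le\hat h(S)\le2\max_{T\subseteq S}h(T)$.
\end{lemma}
\begin{proof}
For each $t$, the integrand is a nondecreasing concave function of a nonnegative additive function of $S$. This gives the first assertion. Next, $h(S)=\int_0^\infty b(S^{>t})/B_S\,dt\le\hat h(S)$. Finally, let $\tau=\max_{T\subseteq S}h(T)$. Since $h(S^{>\tau})\le\tau$,
\[
\hat h(S)\le\tau+\int_\tau^\infty\frac{b(S^{>t})}{b_0}\,dt=\tau+\frac{a(S^{>\tau})-\tau\,b(S^{>\tau})}{b_0}\le2\tau.\qedhere
\]
\end{proof}

The best subset $T$ of $S$ differs from ratio to ratio. The next lemma shows that one random subset serves all ratios at once.

\begin{lemma}\label{lem:thin}
If $K\ge\chi_\F(h)$ is an integer and $T\subseteq S\in\F$, then $\E\,h(S_{1/K})\ge h(T)/(eK)$.
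\end{lemma}
\begin{proof}
Put $p=1/K$, $\tau=h(T)$, $X=S_p$, $L=S\cap L_K(T)$ and $J=S\setminus(T\cup L)$. Each $i\in J$ has $a_i\ge p\tau b_i$. Therefore
\[
h(X)\ge\frac{a(X\cap T)+p\tau\,b(X\cap J)}{B_T+b(X\cap J)+b(X\cap L)} .
\]
The denominator does not depend on $X\cap T$, and $\E\,a(X\cap T)=p\tau B_T$. Averaging over $X\cap T$ first, we obtain
\[
\E\,h(X)\ge p\tau\,\E\,\frac{B_T+b(X\cap J)}{B_T+b(X\cap J)+b(X\cap L)}\ge p\tau\,\E\,\frac{B_T}{B_T+b(X\cap L)} .
\]
By Lemma~\ref{lem:den} and \eqref{eq:chi}, the last expectation is at least $(1-1/K)^{K-1}\ge1/e$.
\end{proof}

\begin{algorithm}
\caption{Surrogate maximization followed by thinning}\label{alg:main}
\begin{enumerate}
\item[\emph{Step 1.}] Find $S\in\F$ that maximizes $\hat f=\sum_{k\in M}\hat h_k$ within a factor $\theta$.
\item[\emph{Step 2.}] For $K=1,\dots,n$, draw a thinned set $S_{1/K}$.
\item[\emph{Step 3.}] Return the drawn set with the largest value of $f$.
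\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Let $\chi=\max_{k\in M}\chi_\F(h_k)$. Algorithm~\ref{alg:main} achieves the factor $\theta/(2e\chi)$ in expectation. If $\F$ is standard, then the factor $1/(9\chi)$ can be achieved in deterministic polynomial time.
\end{proposition}
\begin{proof}
All drawn sets are feasible by \textbf{A2}. Let $S^*$ be optimal for \eqref{eq:intro}. Lemmas~\ref{lem:sur} and~\ref{lem:thin} give
\[
\E f(S_{1/\chi})\ge\frac1{e\chi}\sum_{k\in M}\max_{T\subseteq S}h_k(T)\ge\frac{\hat f(S)}{2e\chi}\ge\frac{\theta\hat f(S^*)}{2e\chi}\ge\frac{\theta f(S^*)}{2e\chi}.
\]
For standard $\F$ we can take $\theta=1-1/e-\varepsilon$, because $\hat f$ is monotone and submodular.

To derandomize Step 2, we estimate the expectation of a ratio under a product distribution as follows. Process the variables in turn and keep the joint distribution of numerator and denominator. After each variable, round every nonzero value up to a power of $1+\varepsilon'$. The number of states is polynomial in the input length and $1/\varepsilon'$, and the result is correct within a factor $(1+\varepsilon')^{n}$. With $\varepsilon'$ of order $\varepsilon/n^2$, the method of conditional expectations loses a factor $1-\varepsilon$ in total. Since $(1-1/e)/(2e)>1/9$, a small fixed $\varepsilon$ suffices.
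\end{proof}

Theorem~\ref{thm:main}(i) follows from Propositions~\ref{prop:alg} and~\ref{prop:basic}(v).

\subsection{A large index implies hardness}\label{sec:hard}
We prove a general statement that will be used again in Section~\ref{sec:app}. Fix a finite set $\Lambda$ of \emph{types}. A \emph{gadget} is a nonnegative rational-valued function $\phi(x_0,\dots,x_d)$ of binary arguments, together with types $t_0,\dots,t_d\in\Lambda$ for those arguments. We call $x_0$ the \emph{leader}, and use the same symbol $\phi$ for the multilinear extension to $[0,1]^{d+1}$. For a finite list $\G$ of gadgets, define
\[
c(\G)=\sum_{\phi\in\G}\phi(1,0,\dots,0),\qquad
\sigma(\G)=\max_{p\in[0,1]^\Lambda}\sum_{\phi\in\G}\phi(p_{t_0},\dots,p_{t_d}),
\]
where $d$ and the $t_i$ depend on $\phi$. Thus $c(\G)$ is the value when each leader is selected alone. The quantity $\sigma(\G)$ is the best value of independent selection at rates that depend only on the type. A \emph{$\G$-instance} is a nonnegative rational combination of gadgets from $\G$, each applied to distinct binary variables of the prescribed types.

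\begin{proposition}\label{prop:hide}
If $c(\G)>0$, then it is \np-hard to maximize $\G$-instances within any constant factor greater than $18\,\sigma(\G)/c(\G)$.
\end{proposition}

It matters here that the constant 18 does not depend on the number of arguments. This is achieved by the following distribution. Let $(z^\circ,w^\circ)$ equal
\[
(0,1),\quad(\tfrac14,0),\quad(\tfrac34,1)\qquad\text{with probabilities}\qquad\tfrac19,\quad\tfrac23,\quad\tfrac29 .
\]
Fix a rational $\eta\in(0,1/2)$. Let $(z_j,w_j)$, $j\in[R]$, be independent copies of $(\eta+(1-2\eta)z^\circ,\ \eta+(1-2\eta)w^\circ)$. A direct computation gives
\begin{equation}\label{eq:mom}
\E[w_j-z_j]=0,\qquad\E[(w_j-z_j)z_j]=0 .
\end{equation}
The leader will be sampled at rate $w_j$ and all other arguments at rate $z_j$. The first atom then selects the leader alone, up to the noise $\eta$, while \eqref{eq:mom} hides the difference between the two rates.

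For a multilinear polynomial $g$ in $R$ variables, let $I_j(g)=\E[(\partial_jg(w))^2]$. Call $g$ \emph{bounded} if it maps $[0,1]^R$ into $[0,1]$.

\begin{lemma}\label{lem:poly}
Let $g$ be multilinear. Then:
\begin{itemize}
\item[(i)] $\|g(\zeta^j)\|_2\le\|g(w)\|_2$, where $\zeta^j=(w_1,\dots,w_{j-1},z_j,\dots,z_R)$;
\item[(ii)] $\|g(z)\|_4\le\|g(w)\|_2$;
\item[(iii)] if $g$ is bounded, then $\sum_jI_j(g)\le1/\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mu$ be the common mean of $z_j$ and $w_j$, and let $s=(1-2\eta)/12$. The variable $\tilde z_j=(z_j-\mu)/s$ takes the values $-4,-1,5$. Its second, third and fourth moments are $8$, $20$ and $168$. The variable $\tilde w_j=(w_j-\mu)/s$ has second moment $32$. Expand $g$ in products of centered variables. These products are orthogonal, and $8\le32$, so (i) follows.

For (ii), all real $A,B$ satisfy
\[
\E(A+B\tilde z_j)^4=A^4+48A^2B^2+80AB^3+168B^4\le(A^2+32B^2)^2,
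\]
because the difference is $B^2((4A-10B)^2+756B^2)$. Write $g(z)=A(z)+B(z)\tilde z_R$, with $A$ and $B$ multilinear in the other coordinates. The triangle inequality and induction on $R$ give
\[
\|g(z)\|_4^2\le\|A(z)^2+32B(z)^2\|_2\le\|A(z)\|_4^2+32\|B(z)\|_4^2\le\|A(w)\|_2^2+32\|B(w)\|_2^2=\|g(w)\|_2^2 .
\]

For (iii), fix $w$ and let $y$ have independent Bernoulli$(w_j)$ entries. The covariance of $g(y)$ and $y_j$ is $w_j(1-w_j)\partial_jg(w)$. By Bessel's inequality, $\sum_jw_j(1-w_j)(\partial_jg(w))^2\le\operatorname{Var}g(y)\le1/4$. Since $w_j(1-w_j)\ge\eta/2$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:replace}
For each gadget $\phi$ there is a constant $C_\phi$, independent of $R$ and $\eta$, such that all bounded multilinear $g_0,\dots,g_d$ satisfy
\[
\big|\E\,\phi(g_0(w),g_1(z),\dots,g_d(z))-\E\,\phi(g_0(z),g_1(z),\dots,g_d(z))\big|\le\frac{C_\phi}{\eta}\max_jI_j(g_0)^{1/2}.
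\]
\end{lemma}
\begin{proof}
The function $\phi$ is affine in its leader. With $G(z)=(\partial_0\phi)(g_1(z),\dots,g_d(z))$, the difference equals
\[
\E\big[(g_0(w)-g_0(z))G(z)\big]=\sum_{j=1}^R\E\big[(w_j-z_j)\,\partial_jg_0(\zeta^j)\,G(z)\big].
\]
In the $j$-th term, condition on all pairs except $(z_j,w_j)$. This fixes $\partial_jg_0(\zeta^j)$ and every $\partial_jg_i(z)$. Each $g_i$ is affine in $z_j$. By the chain rule, the second derivative of $G$ in $z_j\in[0,1]$ is at most $C\sum_{i\ge1}(\partial_jg_i(z))^2$ in absolute value, where $C$ depends only on $\phi$. So $G$ differs by at most this amount from an affine function of $z_j$, and the affine function contributes zero by \eqref{eq:mom}. By Cauchy--Schwarz and Lemma~\ref{lem:poly}(i)--(ii), the absolute value of the $j$-th term is at most
\[
C\sum_{i=1}^d\|\partial_jg_0(\zeta^j)\|_2\,\|\partial_jg_i(z)\|_4^2\le C\,I_j(g_0)^{1/2}\sum_{i=1}^dI_j(g_i).
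\]
Sum over $j$ and apply Lemma~\ref{lem:poly}(iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
Given a unique game, create a variable $x_{t,v,y}$ of type $t$ for every $t\in\Lambda$, $v\in V$ and $y\in\{0,1\}^R$. For a permutation $\pi$, write $(y\circ\pi)_j=y_{\pi(j)}$. For each $\phi\in\G$, consider the following experiment.
\begin{enumerate}
\item Choose $u\in U$ uniformly, and independent uniform edges $e_i=(u,v_i)$ at $u$ for $i=0,\dots,d$.
\item Draw $(z,w)$. Then draw independent bits $y^0_j\sim\text{Bernoulli}(w_j)$ and $y^i_j\sim\text{Bernoulli}(z_j)$ for $1\le i\le d$ and $j\in[R]$.
\item Apply $\phi$ to the variables $x_{t_i,v_i,y^i\circ\pi_{e_i}}$, $i=0,\dots,d$. If two of them coincide, score zero instead.
\end{enumerate}
The sum of the expected scores is a $\G$-instance. For fixed $\G$, $\eta$ and $\delta$, it can be written down in polynomial time. Each string $y^i$ takes any given value with conditional probability at most $(1-\eta)^R$. Hence a coincidence has probability at most $(d+1)^2(1-\eta)^{1/\delta}$.

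\emph{Case (Y).} Set $x_{t,v,y}=y_{\lambda(v)}$. If all edges at $u$ are satisfied, then argument $i$ receives the bit $y^i_{\lambda(u)}$. With probability $1/9$ we have $(z_{\lambda(u)},w_{\lambda(u)})=(\eta,1-\eta)$. In that event the arguments equal $(1,0,\dots,0)$ with probability $(1-\eta)^{d+1}$. The optimum is therefore at least
\begin{equation}\label{eq:yes}
\sum_{\phi\in\G}\phi(1,0,\dots,0)\Big[\Big(\frac12-\delta\Big)\frac{(1-\eta)^{d+1}}9-(d+1)^2(1-\eta)^{1/\delta}\Big].
\end{equation}

\emph{Case (N).} Fix any assignment. Let $g_{t,v}$ be the multilinear extension of $y\mapsto x_{t,v,y}$, and let $g_{t,u}(z)=\E_{e=(u,v)}\,g_{t,v}(z\circ\pi_e)$. All these polynomials are bounded. Given $u$, $z$ and $w$, the arguments of $\phi$ are independent bits with means $g_{t_0,u}(w),g_{t_1,u}(z),\dots,g_{t_d,u}(z)$. Since gadgets are nonnegative, the value of the assignment is at most
\begin{equation}\label{eq:val}
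\E_u\E_{z,w}\sum_{\phi\in\G}\phi\big(g_{t_0,u}(w),g_{t_1,u}(z),\dots,g_{t_d,u}(z)\big).
\end{equation}
If $w$ is replaced by $z$, the inner sum is at most $\sigma(\G)$, as we see by taking $p_t=g_{t,u}(z)$.

To bound the cost of this replacement, fix a type $t$. Label each $u$ by an index $j$ maximizing $I_j(g_{t,u})$. Label each $v$ at random so that every $j$ has probability at least $\eta I_j(g_{t,v})$; this is possible by Lemma~\ref{lem:poly}(iii). Jensen's inequality gives $I_j(g_{t,u})\le\E_{e=(u,v)}I_{\pi_e^{-1}(j)}(g_{t,v})$. So the expected fraction of satisfied edges is at least $\eta\,\E_u\max_jI_j(g_{t,u})$, and by (N) this is at most $\delta$. By Lemma~\ref{lem:replace} and the concavity of the square root, \eqref{eq:val} is at most
\begin{equation}\label{eq:no}
\sigma(\G)+\eta^{-3/2}\delta^{1/2}\sum_{\phi\in\G}C_\phi .
\end{equation}
Choosing first $\eta$ and then $\delta$ small brings \eqref{eq:yes} and \eqref{eq:no} arbitrarily close to $c(\G)/18$ and $\sigma(\G)$, respectively.
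\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take $h\in\HH$ with $\chi(h)=K+1\ge2$. Then \eqref{eq:chi} fails for $K$. So there is a set $T$ such that $L=L_K(T)$ has $Q:=\sum_{i\in L}b_i/(B_T+b_i)>K-1$. In particular, $\tau=h(T)>0$. Merge $T$ into one variable $x_0$, and set the variables outside $T\cup L$ to zero. The resulting minor satisfies
\[
\phi(x)=\frac{a(T)x_0+\sum_{i\in L}a_ix_i}{b_0+b(T)x_0+\sum_{i\in L}b_ix_i}\le\frac\tau K+\tau x_0\,\frac{B_T}{B_T+\sum_{i\in L}b_ix_i}
\]
at every binary point. Let $\G=\{\phi\}$, with a single type and leader $x_0$. Then $c(\G)=\tau$, and Lemma~\ref{lem:den} gives
\begin{equation}\label{eq:gadget}
\sigma(\G)\le\frac\tau K+\max_{p\in[0,1]}\frac{\tau p}{1+pQ}=\frac\tau K+\frac{\tau}{1+Q}\le\frac{2\tau}K .
\end{equation}
Every $\G$-instance is an unconstrained instance of $\FP(\HH)$. By Proposition~\ref{prop:hide}, every factor greater than $36/(\chi(h)-1)$ is \np-hard to achieve. This settles the case $\chi(\HH)=\infty$. If $37<\chi(\HH)<\infty$, choose $h$ of largest index and note that $36/(\chi(h)-1)\le37/\chi(h)$. If $\chi(\HH)\le37$, there is nothing to prove.
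\end{proof}

\subsection{On the role of submodularity}
By Theorem~\ref{thm:main}, a constant factor does not require submodular ratios. However, an approximate form of submodularity is necessary.

\begin{corollary}\label{cor:sub}
Suppose that $\mathcal P\neq\np$. Then $\FP(\HH)$ has a constant-factor approximation over standard feasible regions if and only if there are $p,c\in(0,1]$ with the following property. For every minor $h$ of a member of $\HH$, some monotone submodular function $g\ge h$ satisfies
\[
c\,g(S)\le\E\,h(S_p)\le g(S)\qquad\text{for all }S.
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that the property is equivalent to $\chi(\HH)<\infty$. If the index is finite, take $p=1/(2\chi(\HH))$, $c=p/(2e)$ and $g=\hat h$, and apply Lemmas~\ref{lem:sur} and~\ref{lem:thin}. Conversely, apply the property to the minor $\phi$ in \eqref{eq:gadget}, with $S$ the set of all its variables. We obtain $c\tau\le c\,g(S)\le2\tau/K$. Hence $\chi(\HH)\le1+2/c$.
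\end{proof}

The surrogate is needed: the greedy algorithm applied to $f$ itself has no constant guarantee even at index two.

\begin{example}
Consider the constraint $|S|\le\ell$ and the objective
\[
f(x)=\sum_{i=1}^\ell\frac{2x_i}{1+x_i}+20\cdot\frac{6x_{\ell+1}+\sum_{i=1}^\ell x_i}{1+3x_{\ell+1}+\sum_{i=1}^\ell x_i},
\]
with $\ell-1$ further variables that appear in no ratio. Every ratio has index at most 2 by Proposition~\ref{prop:basic}(iii). For $i\le\ell$ we have $f(\{i\})=11$, $f(\{\ell+1\})=30$ and $f(\{i,\ell+1\})=29$. The greedy algorithm selects $\ell+1$ and then the unused variables, for a value of 30. The optimum is at least $\ell$.\qed
\end{example}

\section{Applications}\label{sec:app}
We consider two settings, according to whether the revenue of an item may depend on the customer.

\subsection{Assortment and facility location with customer-dependent revenues}
Suppose that customer group $k$ has size $d_k$. It assigns weight $v_{ki}$ to product or site $i$, and weight $v_{k0}>0$ to an outside option. The firm earns $r_{ki}$ when the group chooses $i$; for instance, $r_{ki}$ may be a price net of delivery cost. This is \eqref{eq:intro} with $a_{ki}=d_kr_{ki}v_{ki}$, $b_{ki}=v_{ki}$ and $b_{k0}=v_{k0}$.

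For $\rho\ge1$ and $\alpha\in(0,1)$, let $\HH_{\rho,\alpha}$ consist of the ratios with revenue spread $r_{\max}/r_{\min}\le\rho$ and purchase probability $b(N)/B_N\le\alpha$. These ratios are monotone and submodular when $\alpha\rho\le1$ \cite{HGP}. We can now treat all values of the two parameters.

\begin{corollary}\label{cor:spread}
Unless $\mathcal P=\np$, the best polynomial-time factor for $\FP(\HH_{\rho,\alpha})$ is $\Theta(\max\{1/\rho,\,1-\alpha\})$, with absolute implied constants. This holds both without constraints and over standard feasible regions.
\end{corollary}
\begin{proof}
Let $D=\min\{\rho,1/(1-\alpha)\}$. Proposition~\ref{prop:basic}(iii)--(iv) gives $\chi(\HH_{\rho,\alpha})\le\lceil D\rceil$. By Theorem~\ref{thm:main}, it remains to show that the index exceeds $K=\lfloor D/3\rfloor$, and we may assume $K\ge1$. Take $b_0=1$ and $3K-1$ variables with $b_i=1$. Give the first variable revenue $3K$ and the others revenue 1. This ratio belongs to $\HH_{\rho,\alpha}$. For $T=\{1\}$ and $S=N$, the sum in \eqref{eq:chi} is $(3K-2)/3>K-1$.
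\end{proof}

In particular, the linear dependence on $r_{\min}/r_{\max}$ in \cite{PM} cannot be improved when revenues depend on the customer.

\subsection{Assortment optimization with common revenues}
When each product has a single revenue $r_i\ge0$, the hard instances above are not available. They let a variable have a high revenue in one ratio and a low revenue in another. We handle this by using types as revenue levels. The argument applies well beyond the logit model.

\subsubsection{Mixtures of regular choice models}
A \emph{regular choice model} on a finite product set $P$ gives rational probabilities $q(i,S)$, for $i\in S\subseteq P$, that are nonincreasing in $S$ and satisfy $\sum_{i\in S}q(i,S)\le1$. Random utility models are regular.

Let $\C$ be any set of regular models, not all identically zero. In a \emph{$\C$-mixture}, each segment $k$ has a probability $\omega_k$ and follows a model $q_k\in\C$. Some products of that model are identified one-to-one with a set $N_k\subseteq N$, and the others are never offered. The problem is to maximize
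\[
f(S)=\sum_{k\in M}\omega_k\sum_{i\in S\cap N_k}r_i\,q_k(i,S\cap N_k)
\]
over $S\in\F$. For $q\in\C$ and a product $j$ with $q(j,\{j\})>0$, define
\[
\psi_{q,j}(p)=\frac{\E\,q(j,P_p\cup\{j\})}{q(j,\{j\})}.
\]
This nonincreasing polynomial is the fraction of its stand-alone demand that $j$ keeps against a random assortment of density $p$. Let
\[
\gamma(\C)=\inf_\psi\max_{p\in[0,1]}p\,\psi(p),
\]
where $\psi$ ranges over the finite convex combinations of the functions $\psi_{q,j}$.

\begin{theorem}\label{thm:choice}
Let $\C$ be as above, and let $\varepsilon>0$.
\begin{itemize}
\item[(i)] If choice probabilities can be evaluated in polynomial time, then a randomized polynomial-time algorithm achieves the expected factor $(1-\varepsilon)\gamma(\C)$ for $\C$-mixtures over standard feasible regions.
\item[(ii)] It is \np-hard to achieve any constant factor greater than $18\gamma(\C)$, even for $\F=2^N$.
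\end{itemize}
\end{theorem}
\begin{proof}
(i) By regularity, $f(S)\le W(S):=\sum_{j\in S}f(\{j\})$. Find $S\in\F$ that maximizes the linear function $W$ within the factor $1-\varepsilon/2$. We may assume $W(S)>0$. By regularity again,
\[
\E f(S_p)\ge\sum_{k\in M}\sum_{j\in S\cap N_k}\omega_kr_j\,q_k(j,\{j\})\,p\,\psi_{q_k,j}(p)=W(S)\,p\,\psi(p),
\]
where zero terms are omitted and $\psi$ is a convex combination that does not depend on $p$. So some $p^*$ has $\E f(S_{p^*})\ge\gamma(\C)W(S)$; choose $p^*$ to maximize $\E f(S_p)$. We have $p(1-p)^{n-1}W(S)\le\E f(S_p)\le pW(S)$, and hence $p^*\ge1/(en)$. Also, $\E f(S_p)/p$ is nonincreasing by regularity. Rounding $p^*$ down to a multiple of $\varepsilon/(6n)$ therefore loses at most a factor $1-\varepsilon/2$. The algorithm draws $S_p$ for every such multiple and returns the best set.

(ii) Take a rational convex combination $\psi=\sum_\nu\mu_\nu\psi_{q_\nu,j_\nu}$ for which $\max_pp\,\psi(p)$ is close to $\gamma(\C)$. Fix a rational $\beta\in(0,1)$ and positive integers $D,\Gamma$. The types are $1,\dots,D$, and products of type $t$ have revenue $\Gamma^t$.

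For each $\nu$ and $t$, consider the model $q_\nu$ with leader $j_\nu$ of type $t$. Independently give each other product the type $t'<t$ with probability $\beta(1-\beta)^{t-1-t'}$, and remove it with the remaining probability. Each outcome defines a gadget: its revenue function, multiplied by the probability of the outcome and by $\mu_\nu/(D\,\Gamma^tq_\nu(j_\nu,\{j_\nu\}))$. The list $\G$ of these gadgets has $c(\G)=1$. Up to scaling, every $\G$-instance is the objective of a $\C$-mixture.

Suppose that products of type $t$ are selected at rate $p_t$. Averaged over the outcomes, each competitor of a leader of type $t$ is present independently with probability $\bar p_t$, where
\[
\bar p_1=0,\qquad\bar p_{t+1}=(1-\beta)\bar p_t+\beta p_t .
\]
Sales of competitors contribute $O(1/\Gamma)$ in total. Here and below, implied constants depend only on the chosen convex combination. Sales of leaders contribute
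\[
\frac1D\sum_{t=1}^Dp_t\,\psi(\bar p_t)=\frac1D\sum_{t=1}^D\bar p_t\,\psi(\bar p_t)+\frac1{\beta D}\sum_{t=1}^D(\bar p_{t+1}-\bar p_t)\,\psi(\bar p_t).
\]
Since $|\bar p_{t+1}-\bar p_t|\le\beta$ and $\psi$ is a polynomial, each term of the last sum equals $\int_{\bar p_t}^{\bar p_{t+1}}\psi(p)\,dp+O(\beta^2)$. These integrals telescope to at most 1. Hence
\[
\sigma(\G)\le\max_pp\,\psi(p)+\frac1{\beta D}+O(\beta)+O(1/\Gamma).
\]
Choose $\beta$ small, then $D$ and $\Gamma$ large, and apply Proposition~\ref{prop:hide}.
\end{proof}

\subsubsection{Consideration sets and the no-purchase probability}
In a logit model with weights $v$, we have $q(i,S)=v_i/(v_0+v(S))$. The expected number of products that the customer prefers to buying nothing is
\[
s(v)=\sum_{i\in P}\frac{v_i}{v_0+v_i}.
\]
This one quantity determines the approximability of every class of logit segments, up to absolute constants.

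\begin{corollary}\label{cor:mmnl}
The value $\gamma(\C)$ in Theorem~\ref{thm:choice} satisfies the following.
\begin{itemize}
\item[(i)] If $\C$ is any set of logit models and $s=\sup_{v\in\C}s(v)$, then $\frac1{e(1+s)}\le\gamma(\C)\le\frac2{1+s}$.
\item[(ii)] If $\C$ consists of all logit models whose purchase probability is always at most a rational $\alpha\in(0,1)$, then $\gamma(\C)=1-\alpha$.
\item[(iii)] If $\C$ consists of all preference lists of length at most $\ell$, where the customer buys the first offered product on the list, then $\gamma(\C)=\frac1\ell(1-\frac1\ell)^{\ell-1}$.
\end{itemize}
\end{corollary}
\begin{proof}
Discard products of weight zero. For a logit model, $\psi_{q,j}$ is the expectation in Lemma~\ref{lem:den} with $B=v_0+v_j$ and $Q=\sum_{i\ne j}v_i/(v_0+v_j+v_i)$.

(i) Since $Q\le s$, every $\psi$ satisfies $\psi(p)\ge(1-p)^s$ when $s$ is finite. Taking $p=1/(1+s)$ gives the lower bound. If $j$ has the smallest weight, then $Q\ge(s(v)-1)/2$. Thus $p\,\psi_{q,j}(p)\le1/(1+Q)\le2/(1+s(v))$ for all $p$.

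(ii) Every $\psi$ satisfies $\psi(1)\ge1-\alpha$. Conversely, take $v_0=1$ and many equal weights with sum $\alpha/(1-\alpha)$. Then $Q$ tends to this sum, and $1/(1+Q)$ tends to $1-\alpha$.

(iii) The functions $\psi_{q,j}$ are $(1-p)^i$ for $0\le i\le\ell-1$. The last is the smallest, and $p(1-p)^{\ell-1}$ is maximized at $p=1/\ell$.
\end{proof}

For example, offering every product earns a $1-\alpha$ fraction of the unconstrained optimum in case (ii), and it is \np-hard to guarantee more than $18(1-\alpha)$. In case (iii), it is \np-hard to guarantee more than $9/\ell$. So the algorithms of \cite{AFLS,FPT} have the optimal order in $\ell$.

\section{Conclusion}
We have shown that one index of a single ratio governs the approximability of multiple-ratio fractional 0--1 programs, for every family of ratios. Monotone and submodular ratios have index at most two. For all values of the index, submodular maximization followed by thinning is optimal up to an absolute constant. We have not determined the exact constants: Theorem~\ref{thm:main}(ii) says nothing when the index is at most 37, and at index one the factor $1-1/e$ of \cite{HGP} is better than ours. Thinning also requires a downward-closed feasible region. A classification under equality constraints, which would cover the $p$-choice facility location problem of \cite{TAS}, remains open.

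\end{document}
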